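# Pooling Changes the Learning Exponent of Convolutional Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a convolutional Gaussian process gains by averaging its patch responses. Existing theory gives the learning curve the exponent of a single patch, and lets pooling improve only the prefactor. We show that on large images with dependent patches, pooling changes the exponent itself. The gain is governed by the dimension $\alpha$ of the patches within one image, and we find the minimax rate under this information alone. For random-field images of roughness $H$ we find the exact learning curve. We prove that the standard pooled kernel attains it, and that unpooled kernels lose at least $2/H$ dimensions on the same labels. Pooling also reduces the number of inducing patches needed. For $N$ noisy images with at least $\sqrt N$ patches each, $o(\sqrt N)$ inducing patches give average squared error $o(N^{-1/2})$, for every fixed patch size.

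## 1 Introduction

A Gaussian process (GP) generalises through its kernel, and kernels based on distance learn slowly in high dimensions. Van der Wilk, Rasmussen and Hensman [1] asked what kind of non-local generalisation a kernel can provide. Their convolutional GP applies one random function to every patch of an image and pools the results. Inference uses inducing points placed in the space of patches.

The usual explanation for the success of such models is locality: the dimension of the image is replaced by that of a patch. This leaves much unexplained. A $5\times5$ colour patch has 75 dimensions, which still predicts a nearly flat learning curve and nearly as many inducing points as observations. It also leaves pooling with little to do.

In this work we let the number of patches grow with the sample size, and allow patches to be strongly dependent. A label is then an integral of the patch-response function over a set of positive dimension. Fine detail cancels in this integral, and a pooled kernel takes advantage of the cancellation. We quantify the effect in three settings:

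- for any image distribution and typical patch responses, including the sparse approximation (Theorem 1);
- exactly for random-field images, where we separate pooled from unpooled kernels (Theorem 2);
- in the minimax sense, with a matching lower bound (Theorem 3).

All proofs are in the appendix.

## 2 Background

### 2.1 Convolutional GPs and inducing patches

An image $x$ has patches $x^{[1]},\dots,x^{[P]}\in\mathbb R^E$, with empirical distribution $\mu_x$. A patch-response function $g$ defines

$$f_g(x)=\mu_x(g)=\frac1P\sum_p g(x^{[p]}).$$

We average where [1] sums. This only rescales $g$, and keeps the labels bounded as images grow.

Unless stated otherwise, the prior on $g$ has the unit-variance Matérn kernel $k_s$ of smoothness $s>0$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is the Sobolev space $H^{s+E/2}(\mathbb R^E)$, with an equivalent norm. The prior on $f_g$ has the *pooled* kernel

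$$k_f(x,x')=\frac1{P^2}\sum_{p,q}k_s(x^{[p]}-x'^{[q]}).$$

Giving each position an independent response function, with kernel $k_0$, leads instead to the *unpooled* kernel

$$k_{\rm loc}(x,x')=\frac1P\sum_p k_0(x^{[p]}-x'^{[p]}).\tag{1}$$

Inducing patches $z_1,\dots,z_M$ define the variables $\mathbf u=(g(z_m))_m$. Write $v(x)=\operatorname{Var}(f_g(x)\mid\mathbf u)$. The optimal variational posterior [2] has the same mean as GP regression with the kernel of $\mathbb E[f_g\mid\mathbf u]$. For labels drawn from the model with unit noise, its expected KL divergence from the exact posterior lies between $\frac12\sum_n v(x_n)$ and $\sum_n v(x_n)$ [3].

### 2.2 Learning curves

We observe $N$ independent, identically distributed images, with labels $y_n=f_g(x_n)+\epsilon_n$ and independent standard Gaussian noise. The *risk* of an estimate is $\mathbb E\|\hat f-f_g\|^2$, where $\|f\|^2=\mathbb E f(x)^2$ on a fresh image.

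The *average risk* draws $g$ from the Matérn prior. The *worst-case risk* is the supremum over the unit Hölder ball $\mathcal C^s$ on $\mathbb R^E$, whose members satisfy $|g|\le1$. The *minimax risk* is the smallest worst-case risk of any estimator, convnets included.

Constants in $\lesssim$ and $\asymp$ may depend on $s$, $E$ and the constants in the stated assumptions. They never depend on $N$, $P$ or $M$.

### 2.3 Earlier work on pooling

Learning with convolutional kernels has been analysed by Favero et al. [4], Bietti [5], Misiakiewicz and Mei [6] and Xiao [7]. In these works pooling is worth a factor of up to $P$ in sample size. Where a nonparametric rate is obtained, its exponent is set by the dimension of one patch, as in $N^{-2s/(2s+E)}$.

The closest result with a change of exponent is that of Tahmasebi and Jegelka [8]. If the target is invariant under a group acting smoothly on a manifold, the dimension in the rate becomes that of the quotient. Translations do not act on patch space, and the patch sets of two images can overlap arbitrarily, so there is no quotient in our setting.

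Several of our ingredients are classical. Averaging along rough paths is known to smooth functions [9, 10]. Exponents like those of Theorem 2 appear in inverse problems and functional regression, where the spectrum of the operator is assumed [11, 12]. Rates for ordinary inducing points are due to Burt et al. [3].

## 3 Learning Curves with Pooling

**Two dimensions.** We describe images by the size of the set of all patches, and by the spread of the patches within one image. Fix $0<\beta\le E$ and $L\ge1$. The following are required for all $0<r\le1$.

**(A1)** All patches lie in a set $\mathcal Z\subset[0,1]^E$ that can be covered by $Lr^{-\beta}$ cubes of side $r$.

**(A2)** For independent uniform positions $p,q$ in the same random image,
$$\Pr\big(|x^{[p]}-x^{[q]}|_\infty\le r\big)\le L\,c(r).$$

The *profile* $c$ is non-decreasing, with $c(1)=1$, $c\ge1/P$, and $c(r)r^{-\beta}$ non-increasing. The probability in (A2) is a correlation integral [13], and can be measured without labels. The main example is the *power profile*

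$$c(r)=\max(r^\alpha,1/P),\qquad 0\le\alpha\le\beta.$$

No independence or stationarity is assumed. The rate that recurs below is

$$\varepsilon_{\alpha,\beta}=N^{-\frac{2s+\alpha}{2s+\alpha+\beta}}+P^{-\frac{\beta}{2s+\beta}}N^{-\frac{2s}{2s+\beta}}.\tag{2}$$

The second term is the familiar one, with the single-patch exponent. The first term dominates whenever $P\ge N^{\alpha/(2s+\alpha+\beta)}$. For $\alpha>0$, the familiar exponent therefore appears only after $P^{1+(2s+\beta)/\alpha}$ images.

### 3.1 Typical patch responses

We begin with the model and the approximation of [1].

**Theorem 1.** *Assume (A1) and (A2). For every $M$ there is a set of at most $M$ inducing patches with*

$$\mathbb E\,v(x)\lesssim M^{-2s/\beta}\,c(M^{-1/\beta}).\tag{3}$$

*The variational and exact posterior means both have average risk $\lesssim M/N+\mathbb E\,v(x)$. For the power profile, $M\asymp N\varepsilon_{\alpha,\beta}$ gives average risk $\lesssim\varepsilon_{\alpha,\beta}$.*

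*Conversely, if a random patch has a density bounded below on some cube, then every fixed set of $M$ inducing patches has*

$$\mathbb E\,v(x)\gtrsim M^{-2s/E}(1/M+1/P).\tag{4}$$

The exact posterior obtains this gain without being told $\alpha$ or $\beta$.

**Illustration: noisy pixels.** Take ordinary overlapping patches. Suppose each pixel lies in $[0,1]$ and has conditional density at most $A$ given the others.

For $p\ne q$, reveal the pixels in raster order. Each of the $E$ comparisons between $x^{[p]}$ and $x^{[q]}$ is completed by a different pixel. The two patches are therefore $r$-close with probability at most $(2Ar)^E$, and we may take $\alpha=\beta=E$. For $P\ge\sqrt N$, Theorem 1 gives

$$\text{average risk}\lesssim N^{-\frac{2s+E}{2s+2E}}=o(N^{-1/2}),\qquad M\asymp N^{\frac{E}{2s+2E}}=o(\sqrt N).$$

The learning exponent stays above $1/2$ however large the patch is. By (4), the bound (3) is sharp for every such distribution whose patch density is bounded below on a cube.

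### 3.2 Pooled against unpooled kernels

We next consider images for which the learning curve can be found exactly. Let $X$ be a centred Matérn field on $\mathbb R^2$ with smoothness $\eta\ne1$, and put $H=\min(\eta,1)$. Fix distinct offsets $o_1,\dots,o_E\in\mathbb R^2$. Let $u_1,\dots,u_P$ be a regular square grid in $[0,1)^2$, and set

$$x^{[p]}=\big(X(u_p+o_1),\dots,X(u_p+o_E)\big).$$

The patch keeps its physical size as the resolution increases. When the offsets lie on the grid, different patches share pixels.

**Theorem 2.** *For these images, let $\alpha=2/H$.*

*(i) The minimax risk is of order $\varepsilon_{\alpha,E}$. So are the worst-case risk and the average risk of the posterior mean of the pooled GP.*

*(ii) Fix $B$. For all large $N$ and all $P\ge N^{\alpha/(2s+\alpha+E)}$, there is a $g\in\mathcal C^s$ with the following property. Let $k_0$ be any kernel with $k_0(0)\le B$ and a radial, non-increasing spectral density. Then the posterior mean for the unpooled kernel (1) has risk*

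$$\gtrsim N^{-\frac{2s+\alpha}{2s+\alpha+(E+\alpha)}},\qquad\text{whereas the pooled GP has risk}\ \lesssim N^{-\frac{2s+\alpha}{2s+\alpha+E}}.$$

Part (ii) compares two architectures on the same images and labels. It covers RBF and Matérn base kernels of every lengthscale and smoothness, even if these are chosen with knowledge of $g$.

Pooling thus removes at least $2/H$ dimensions from the rate, although the translation group has dimension two. Here $\alpha$ may exceed $E$. As $H\to0$, the pooled exponent tends to $1$, while the bound on the unpooled exponent tends to $1/2$.

### 3.3 Does pooling need a group?

Finally, we ask what (A1) and (A2) guarantee for *every* smooth patch response. This is harder than Theorem 1, because $g$ may oscillate in step with the images so that nothing cancels. Define

$$\mathcal R(r)=\min\left\{r^{2s},\ \sqrt{\frac{r^{2s-\beta}c(r)}{N}},\ \frac{r^{-\beta}}N\right\}.$$

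**Theorem 3.** *(i) There is a base kernel, depending only on $N,s,\beta$ and $c$, whose pooled posterior mean, clipped to $[-1,1]$, has worst-case risk $\lesssim\sum_{j\ge0}\mathcal R(2^{-j})$ for every distribution satisfying (A1) and (A2). This kernel is $k_s$ plus finitely many rescaled copies of $k_s$.*

*(ii) Let $L$ be large enough in terms of $E$ and $\beta$. For any image size, with ordinary overlapping rectangular patches, some distribution satisfying (A1) and (A2) has minimax risk $\gtrsim\sup_{r\le1}\mathcal R(r)$.*

*The two bounds differ by a factor $\lesssim\log(2N)$. For the power profile with $2s\notin\{\beta-\alpha,\beta\}$, both are of order*

$$N^{-\min\left\{\frac{2s}{2s+\beta-\alpha},\ \frac{2s+\alpha}{2s+\alpha+\beta}\right\}}+P^{-\frac{\min(2s,\beta)}{2s+\beta}}N^{-\frac{2s}{2s+\beta}}.\tag{5}$$

**Comparison to invariances.** The first exponent in (5) changes form at the value $1/2$. When $2s<\beta-\alpha$, the rate is

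$$N^{-2s/(2s+\beta-\alpha)}+(NP)^{-2s/(2s+\beta)}.$$

These are the rates that [8] obtains from $\alpha$-dimensional orbits and from a group of order $P$. In this regime the whole benefit of an invariance is available without a group. When $2s>\beta-\alpha$ and $\alpha>0$, the quotient rate cannot be attained in general, and pooling is instead worth $\alpha/2$ extra derivatives.

**Weights and augmentations.** The upper bounds in Theorems 1 and 3 use only that $\mu_x$ is a probability measure satisfying (A1) and (A2). They therefore cover fixed non-negative patch weights, and kernels that average over any family of transformations of the input.

## 4 Conclusion

We have shown that the variety of patches within one image improves the exponent of the learning curve, and reduces the number of inducing patches in the same way. The improvement comes from pooling, and on random-field images the standard convolutional GP extracts all of it.

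The results concern regression, and their constants may grow exponentially with the patch size. A logarithmic gap remains at the two critical values in Theorem 3. We have not measured $\alpha$ and $\beta$ on real data, which would be the natural way to test the predicted exponents.

## A General bounds on the risk

### A.1 Background: wavelets and effective dimension

Fix a compactly supported orthonormal wavelet basis on $\mathbb R^E$ of sufficiently high regularity. We write its elements without normalisation, as $\psi(2^jz-\nu)$ with $j\ge0$ and $\nu\in\mathbb Z^E$. Scaling functions are counted in level $0$. We use two standard facts [14].

- **(W1)** For $t$ in any fixed bounded range, an expansion with coefficients $\theta$ has squared $H^t$ norm $\asymp\sum2^{j(2t-E)}\theta^2$. In particular, its squared $\mathcal H$ norm is $\asymp\sum2^{2sj}\theta^2$.
- **(W2)** A function in $\mathcal C^s$ has level-$j$ coefficients $\lesssim2^{-sj}$, and its expansion converges uniformly over levels. Conversely, a single level lies in $\mathcal C^s$ if its coefficients are at most a small constant times $2^{-sj}$.

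For $K\succeq0$ let $D(K)=\operatorname{tr}K(K+I)^{-1}$. This is monotone in $K$, and at most $\min(\operatorname{rank}K,\operatorname{tr}K)$. It is also subadditive, since $(K_1+K_2+I)^{-1}\preceq(K_i+I)^{-1}$.

### A.2 Upper and lower bounds

The first bound is a leave-one-out argument, in the spirit of [15].

**Claim 1.** *Let $\hat f$ be the posterior mean for a kernel $k$, and $f$ the regression function. On $N+1$ independent images, let $K$ be the kernel matrix, $\mathbf f$ the values of $f$, and $\Omega=(K+I)^{-1}$. Then*

$$\mathbb E\big[(\hat f(x)-f(x))^2\,\mathbf 1\{k(x,x)\le B\}\big]\le\frac{(1+B)^2}{N+1}\,\mathbb E\big[\mathbf f^\top\Omega\mathbf f+D(K)\big].$$

*Moreover, $\mathbb E\,\mathbf f^\top\Omega\mathbf f\le(N+1)\|f-h\|^2+\|h\|_k^2$ for every $h$ in the RKHS of $k$.*

*Proof.* The prediction at $x_n$ from the other $N$ points is $y_n-(\Omega\mathbf y)_n/\Omega_{nn}$. Up to sign, its error is

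$$\frac{(\Omega\mathbf f)_n+\sum_{m\ne n}\Omega_{nm}\epsilon_m}{\Omega_{nn}}.$$

We have $1/\Omega_{nn}\le1+K_{nn}$. Averaged over the noise, the squared numerators sum to at most

$$|\Omega\mathbf f|^2+\operatorname{tr}(I-\Omega)^2\le\mathbf f^\top\Omega\mathbf f+D(K).$$

Exchangeability gives the first statement. The second follows from the identity $\mathbf f^\top\Omega\mathbf f=\min_h\{\sum_n(f(x_n)-h(x_n))^2+\|h\|_k^2\}$. ∎

For a pooled kernel we take $h=f_{g'}$. Its norm is at most that of $g'$ in the RKHS of the base kernel.

**Claim 2.** *Let $G_{il}=\mathbb E\,\mu_x(\phi_i)\mu_x(\phi_l)$ have eigenvalues $\gamma_i$. If $\sum_i\theta_i\phi_i\in\mathcal C^s$ whenever $|\theta|_\infty\le1$, then the minimax risk is at least*

$$\sum_i\frac{\gamma_i}{N\gamma_i+\pi^2}.$$

*If instead $\|\sum_i\theta_i\phi_i\|_{\mathcal H}\le|\theta|$ for all $\theta$, the same bound holds for the average risk of every estimator.*

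*Proof.* Projecting the estimate onto the span of the $f_{\phi_i}$ reduces the loss to $(\hat\theta-\theta)^\top G(\hat\theta-\theta)$. Give each $\theta_i$ the density $\cos^2(\pi\theta_i/2)$ on $[-1,1]$, independently. This prior has Fisher information $\pi^2I$, and the data have information $NG$. The matrix van Trees inequality (see [16]) gives

$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(NG+\pi^2I)^{-1},$$

which proves the first statement.

In the second case, $k_s-\sum_i\phi_i\otimes\phi_i$ is positive semidefinite. The prior is therefore $\sum_i\theta_i\phi_i$, with $\theta$ standard Gaussian, plus an independent process. Reveal that process to the estimator, and repeat the argument with prior information $I$. ∎

**Claim 3.** *Suppose $k(x,x)\le B$, and let the integral operator $\mathcal K$ of $k$ have eigenvalues $\kappa_i$. The risk of the posterior mean is at least*

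$$\frac1{(1+B)^2N}\sum_i\Big(\frac{N\kappa_i}{1+N\kappa_i}\Big)^2.$$

*If $N\langle f,\mathcal Kf\rangle\le\|f\|^2$, it is also at least $\|f\|^2/4$.*

*Proof.* The risk is the sum of a noise term and $\mathbb E\|\hat f_0-f\|^2$, where $\hat f_0$ is the same estimator applied to noiseless labels.

Let $\varphi$ be the feature map, $e_i$ the eigenvectors of $\mathbb E\,\varphi\otimes\varphi$, and $A=I+\sum_{n<N}\varphi(x_n)\otimes\varphi(x_n)$. The weight of $y_N$ in $\hat f(x)$ is

$$\frac{\langle\varphi(x),A^{-1}\varphi(x_N)\rangle}{1+\langle\varphi(x_N),A^{-1}\varphi(x_N)\rangle}.$$

The denominator is at most $1+B$. Given $A$, the numerator has mean square

$$\sum_{i,l}\kappa_i\kappa_l\langle e_i,A^{-1}e_l\rangle^2\ \ge\ \sum_i\frac{\kappa_i^2}{\langle e_i,Ae_i\rangle^2}.$$

Now use $\mathbb E\langle e_i,Ae_i\rangle\le1+N\kappa_i$ and Jensen's inequality, and sum over the $N$ labels. This gives the first bound.

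For the second, $\|\hat f_0\|_k^2\le\frac14\sum_nf(x_n)^2$, because $t/(1+t)^2\le1/4$. Hence

$$\mathbb E\langle\hat f_0,f\rangle\le\mathbb E\|\hat f_0\|_k\,\langle f,\mathcal Kf\rangle^{1/2}\le\|f\|^2/2.$$

Cauchy–Schwarz then gives $\mathbb E\|\hat f_0-f\|\ge\|f\|/2$. ∎

## B Inducing patches: proof of Theorem 1

**Claim 4.** *Under (A1) and (A2), for $r=2^{-j}$ there are $\lesssim r^{-\beta}$ inducing patches with $\mathbb E\,v(x)\lesssim r^{2s}c(r)$.*

*Proof.* Put $t=s+E/2$. By (A1), $\lesssim r^{-\beta}$ dyadic cells $Q$ of side $r$ meet $\mathcal Z$. In each, place a scaled copy of a fixed point set that is unisolvent for polynomials of degree less than $t$. Let $\Pi h$ be the cellwise polynomial interpolant of $h$.

The Bramble–Hilbert lemma [17] bounds the $H^t$ distance from $h$ to these polynomials, on the unit cube, by the $H^t$ seminorm of $h$. Sobolev embedding and scaling then give

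$$\sup_Q|h-\Pi h|\lesssim r^s|h|_{H^t(Q)}.$$

The squared seminorms over disjoint cells sum to $\lesssim\|h\|_{\mathcal H}^2$. Since $\mu_x(\Pi g)$ is a linear function of $\mathbf u$, Cauchy–Schwarz gives

$$v(x)\le\sup_{\|h\|_{\mathcal H}\le1}\mu_x(h-\Pi h)^2\lesssim r^{2s}\sum_Q\mu_x(Q)^2.$$

The last sum is the probability that two patches of $x$ share a cell. Its mean is at most $Lc(r)$. ∎

Taking $r\asymp M^{-1/\beta}$ proves (3). For bounded $M$ it is trivial, since $v\le1$.

**The risk.** Apply Claim 1 with $B=1$ to the kernel of $\mathbb E[f_g\mid\mathbf u]$. Its matrix $K_{\mathbf u}$ has rank at most $M$. Let $K$ be the exact kernel matrix, and $\Omega=(K_{\mathbf u}+I)^{-1}$. Averaging over the prior gives

$$\mathbb E_g\,\mathbf f^\top\Omega\mathbf f=\operatorname{tr}\Omega K\le D(K_{\mathbf u})+\operatorname{tr}(K-K_{\mathbf u}).$$

The average risk is therefore at most $8M/N+4\,\mathbb E\,v(x)$. The exact posterior mean minimises the average risk, so it obeys the same bound. Balancing the two terms gives (2).

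**The lower bound.** Divide the given cube into at least $2M$ cells of side $r\asymp M^{-1/E}$. At least half of them have no inducing patch in their interior. Put a scaled copy $b_Q$ of a fixed smooth non-negative bump inside each of these.

We have $\|\sum\theta_Qb_Q\|_{\mathcal H}^2\lesssim r^{-2s}|\theta|^2$. This follows from disjointness of supports for integer Sobolev orders, and by interpolation for the others. Hence

$$v(x)=\sup\{\mu_x(h)^2:\|h\|_{\mathcal H}\le1,\ h(z_m)=0\text{ for all }m\}\gtrsim r^{2s}\sum_Q\mu_x(b_Q)^2.$$

Finally,

$$\mathbb E\,\mu_x(b_Q)^2\ge\max\{(\mathbb E\mu_x(b_Q))^2,\ \mathbb E\mu_x(b_Q^2)/P\}\gtrsim r^{2E}+r^E/P.$$

Summing over the cells proves (4). ∎

## C Random-field images: proof of Theorem 2

### C.1 Pooling is a smoothing operator

Write $Z_p=x^{[p]}$, write $\operatorname{avg}$ for an average over positions, and define

$$\Gamma_{pq}(\xi,\xi')=\mathbb E\,e^{i\xi\cdot Z_p-i\xi'\cdot Z_q}=e^{-\frac12\operatorname{Var}(\xi\cdot Z_p-\xi'\cdot Z_q)},\qquad\lambda(R)=(1+R)^{-\alpha}+\frac1P.$$

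**Claim 5.** *(a) For every $p$ and $\xi$, both $\operatorname{avg}_q\sup_{\xi'}\Gamma_{pq}(\xi,\xi')$ and $\operatorname{avg}_q\int\Gamma_{pq}(\xi,\xi')\,d\xi'$ are $\lesssim\lambda(|\xi|)$.*

*(b) For $R\ge1$, a fraction $\gtrsim\lambda(R)$ of the pairs $(p,q)$ satisfy $\Gamma_{pq}(\xi,\xi')\gtrsim1$ for all $|\xi|\le R$ and $|\xi-\xi'|\le1$.*

*Proof.* Let $\delta$ be the distance from $u_p-u_q$ to the finite set $\{o_{e'}-o_e\}$. We first prove the local nondeterminism bound

$$\operatorname{Var}(\xi\cdot Z_p\mid Z_q)\gtrsim\delta^{2H}|\xi|^2.\tag{6}$$

Assume $\delta>0$, and choose $e$ with $|\xi_e|$ largest. The RKHS of $X$ is $H^{\eta+1}(\mathbb R^2)$. It suffices to find a function of norm $\lesssim\delta^{-H}$ that equals $1$ at $u_p+o_e$ and vanishes at all other sample points of the two patches.

Those points are at distance $\gtrsim\delta$ from $u_p+o_e$. If $\eta<1$, a bump of radius $\asymp\delta$ will do. If $\eta>1$, take a bump of small fixed radius, whose support contains at most one of the other points. Multiply it by an affine function of slope at most $1/\delta$ that equals $1$ at $u_p+o_e$ and vanishes at that point. This proves (6).

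Let $\Sigma\succ0$ be the covariance of a patch. For some $\xi_0$ not depending on $\xi'$,

$$\operatorname{Var}(\xi\cdot Z_p-\xi'\cdot Z_q)=\operatorname{Var}(\xi\cdot Z_p\mid Z_q)+(\xi'-\xi_0)^\top\Sigma(\xi'-\xi_0).$$

Both the supremum and the integral in (a) are therefore $\lesssim\exp(-c_1\delta^{2H}|\xi|^2)$, for a constant $c_1>0$. The fraction of $q$ with $\delta\le t$ is $\lesssim t^2+1/P$. Averaging over $q$ proves (a).

For (b), take the pairs with $|u_p-u_q|\le R^{-1/H}$. They form a fraction $\gtrsim\lambda(R)$. Since $\mathbb E|Z_p-Z_q|^2\lesssim|u_p-u_q|^{2H}$, the variance in $\Gamma_{pq}$ is bounded for these pairs. ∎

Group the wavelets into *blocks* $(j,a)$, for $a\in\mathbb Z^E$, according to the condition $2^{-j}\nu\in a+[0,1)^E$. A block has $\asymp2^{jE}$ members. Put $\lambda_j=\lambda(2^j)$.

**Claim 6.** *The matrix $G_{j,a}$ with entries $\mathbb E\,\mu_x(\psi)\mu_x(\psi')$, for $\psi,\psi'$ in block $(j,a)$, has operator norm $\lesssim e^{-2|a|}2^{-jE}\lambda_j$. The same holds after translating the block by any vector in $[0,1]^E$.*

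*Proof.* Let $g$ be a combination of the block with coefficients $\theta$. Set $b=a/|a|$, or $b=0$ if $a=0$. Write $g(z)=e^{b\cdot z}h(z)$, and expand $h$ in plane waves. Gaussianity gives

$$\big|\mathbb E\,e^{(b+i\xi)\cdot Z_p+(b-i\xi')\cdot Z_q}\big|=e^{\frac12\operatorname{Var}(b\cdot(Z_p+Z_q))}\,\Gamma_{pq}(\xi,\xi')\lesssim\Gamma_{pq}(\xi,\xi').$$

Using $2|\hat h(\xi)\hat h(\xi')|\le|\hat h(\xi)|^2+|\hat h(\xi')|^2$ and Claim 5(a), we obtain

$$\|f_g\|^2\lesssim\int\lambda(|\xi|)\,|\hat h(\xi)|^2\,d\xi\asymp\|h\|_{H^{-\alpha/2}}^2+P^{-1}\|h\|_{L^2}^2.$$

The support of $g$ lies within a bounded distance of $a$. So $h=e^{-|a|}\chi g$, where $\chi$ is smooth and each of its derivatives is bounded uniformly in $a$. Multiplication by $\chi$ is bounded on both spaces, and both norms are translation invariant. By (W1), $\|f_g\|^2\lesssim e^{-2|a|}2^{-jE}\lambda_j|\theta|^2$. ∎

### C.2 The pooled kernel is optimal

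Write $\varepsilon=\varepsilon_{\alpha,E}$, and choose $J\ge0$ with $2^{JE}/N\asymp2^{-2sJ}\lambda_J\asymp\varepsilon$.

**Upper bounds.** Define

$$\omega_{j,a}=\min\{2^{jE}/N,\ 2^{-2sj}\lambda_je^{-2|a|}\}.$$

For $j>J$, the second entry is $\lesssim\varepsilon\,2^{-2s(j-J)}e^{-2|a|}$. For $j\le J$, the two entries are at most constant multiples of

$$\varepsilon\,2^{-E(J-j)}\qquad\text{and}\qquad\varepsilon\,2^{(2s+\alpha)(J-j)}e^{-2|a|}.$$

Bound their minimum by a geometric mean with a small weight on the second. In both ranges $\omega_{j,a}/\varepsilon$ then decays exponentially in $|j-J|+|a|$. Consequently,

$$\sum_{j,a}\omega_{j,a}\le\Big(\sum_{j,a}\sqrt{\omega_{j,a}}\Big)^2\lesssim\varepsilon.$$

By (W1), $k_s$ is dominated by a constant multiple of the kernel $\sum2^{-2sj}\psi\otimes\psi$. Bound each block by its rank or its trace. Claim 6 and subadditivity give

$$\mathbb E\,D(K)\lesssim N\sum_{j,a}\omega_{j,a}\lesssim N\varepsilon.$$

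Under the prior, $\mathbb E_g\,\mathbf f^\top\Omega\mathbf f=D(K)$. Claim 1 thus bounds the average risk by a constant times $\varepsilon$.

For $g\in\mathcal C^s$, let $g'$ keep those blocks of $g$ for which the first entry of $\omega_{j,a}$ is the smaller. By (W1) and (W2), $\|g'\|_{\mathcal H}^2\lesssim N\sum\omega_{j,a}$. By Claim 6, each discarded block contributes $\lesssim\sqrt{\omega_{j,a}}$ to $\|f_g-f_{g'}\|$. Claim 1 now gives worst-case risk $\lesssim\varepsilon$.

**Lower bounds.** Fix a mother wavelet $\psi$. Plancherel's identity and Claim 5(b) give

$$\int_{[0,1]^E}\sum_\nu\mathbb E\,\mu_x\big(\psi(2^J\cdot-\nu-\tau)\big)^2\,d\tau=\int\frac{|\hat\psi(\xi)|^2}{(2\pi)^E}\operatorname{avg}_{p,q}\Gamma_{pq}(2^J\xi,2^J\xi)\,d\xi\gtrsim\lambda_J.$$

Here we used that $\hat\psi$ is analytic, so it does not vanish identically on the unit ball.

Choose $\tau$ for which the sum is $\gtrsim\lambda_J$. By Claim 6, block $a$ contributes $\lesssim e^{-2|a|}\lambda_J$ to it, so some single block contributes $\gtrsim\lambda_J$.

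Multiply the members of that block by a small constant times $2^{-sJ}$. By (W1) and (W2), both hypotheses of Claim 2 hold. The resulting matrix satisfies

$$\operatorname{tr}G\gtrsim2^{-2sJ}\lambda_J\asymp\varepsilon,\qquad N\|G\|_{\rm op}\lesssim N2^{-2sJ-JE}\lambda_J\lesssim1.$$

So the minimax risk and the average risk are $\gtrsim\varepsilon$. This proves part (i). ∎

### C.3 Unpooled kernels are not

Put $R=N^{1/(2s+2\alpha+E)}$ and $\lambda=\lambda(R)$. The assumption on $P$ gives $\lambda\asymp R^{-\alpha}$. We must show that the risk is $\gtrsim R^{-2s-\alpha}$.

Fix $\zeta$ with $|\zeta|=R$. Let $g$ be a small constant times $R^{-s}\cos(\zeta\cdot z)$, which lies in $\mathcal C^s$. Then $f_g$ is the same multiple of $F=\operatorname{avg}_q\cos(\zeta\cdot Z_q)$. Since $\Gamma\ge0$, Claim 5(b) gives

$$\|F\|^2\ge\tfrac12\operatorname{avg}_{p,q}\Gamma_{pq}(\zeta,\zeta)\gtrsim\lambda.$$

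Write $k_0(z)=\int S(|\xi|)e^{i\xi\cdot z}d\xi$, and let $\mathcal K$ be the integral operator of (1). Then

$$\langle F,\mathcal KF\rangle=\operatorname{avg}_p\int S(|\xi|)\rho_p(\xi)^2\,d\xi,\qquad\rho_p(\xi)=\tfrac12\operatorname{avg}_q\big[\Gamma_{qp}(\zeta,\xi)+\Gamma_{qp}(-\zeta,\xi)\big].$$

By Claim 5(a), $\int\rho_p^2\le\sup\rho_p\int\rho_p\lesssim\lambda^2$.

For a small constant $c_0\le1$ and $|\xi|\le c_0R$, the standard deviation of $\xi\cdot Z_p$ is at most half that of $\zeta\cdot Z_q$. So $\rho_p(\xi)\le e^{-c_2R^2}$ on this ball, for a constant $c_2>0$. As $S$ is non-increasing and has total mass at most $B$,

$$\langle F,\mathcal KF\rangle\lesssim S(c_0R)\lambda^2+Be^{-c_2R^2}.$$

Fix a sufficiently small constant $c_3>0$. There are two cases.

**Underfitting.** Suppose $S(c_0R)\le c_3/(N\lambda)$. For large $N$ we then have $N\langle F,\mathcal KF\rangle\le\|F\|^2$. By Claim 3, the risk is at least $\|f_g\|^2/4\gtrsim R^{-2s-\alpha}$.

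**Fitting the noise.** Otherwise $S\ge c_3/(N\lambda)$ on the shell $\mathcal S=\{c_0R/2\le|\xi|\le c_0R\}$. Hence $\mathcal K\succeq\frac{c_3}{N\lambda}\mathcal K'$, where $\mathcal K'$ has kernel

$$\operatorname{avg}_p\int_{\mathcal S}e^{i\xi\cdot(x^{[p]}-x'^{[p]})}d\xi.$$

The non-zero eigenvalues $\kappa_i'$ of $\mathcal K'$ are those of the operator with kernel $\Gamma_{pq}(\xi,\xi')$ on $\{1,\dots,P\}\times\mathcal S$, with positions weighted by $1/P$.

The Schur test and Claim 5(a) give $\kappa_i'\lesssim\lambda$. Claim 5(b) gives

$$\sum_i(\kappa_i')^2=\operatorname{avg}_{p,q}\iint_{\mathcal S\times\mathcal S}\Gamma_{pq}^2\gtrsim\lambda R^E.$$

By Claim 3 and monotonicity of eigenvalues, the risk is

$$\gtrsim\frac1N\sum_i(\kappa_i'/\lambda)^2\gtrsim\frac{R^E}{N\lambda}\asymp R^{-2s-\alpha}.$$

The bound for the pooled GP follows from part (i). This proves part (ii). ∎

## D Worst-case images: proof of Theorem 3

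### D.1 A base kernel with several lengthscales

Put $n_j=2^{j\beta}$, $c_j=c(2^{-j})$, $\mathcal R_j=\mathcal R(2^{-j})$ and

$$t_j=\sqrt{\frac{n_j2^{2sj}}{Nc_j}}.$$

Both $t_j$ and $c_jt_j$ increase to infinity, starting from $N^{-1/2}$. Let $j_0$ be the last index with $t_j\le1$, and $j_1\ge j_0$ the last with $c_jt_j\le1$. Then

$$\mathcal R_j=\begin{cases}n_j/N,&j\le j_0,\\ 2^{-2sj}c_jt_j=n_j/(Nt_j),&j_0<j\le j_1,\\ 2^{-2sj},&j>j_1.\end{cases}$$

Write $\mathcal R_+=\sum_j\mathcal R_j$. We use the base kernel

$$k_s(z-z')+\sum_{j_0<j\le j_1}2^{-2sj}t_j\,k_s\big(2^j(z-z')\big),$$

and bound each term in Claim 1, with $B=2$.

**Approximation.** Let $g_j$ be the part of level $j$ of $g$ whose wavelets meet $\mathcal Z$. It has $\lesssim n_j$ coefficients, each $\lesssim2^{-sj}$. For $g'=\sum_{j\le j_1}g_j$, we have on $\mathcal Z$

$$|g-g'|^2\lesssim2^{-2sj_1}\lesssim\mathcal R_{j_1+1}.$$

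Assign the levels $j\le j_0$ to the first component of the kernel, and each later level to its own component. By (W1), the squared RKHS norm of $g'$ is at most

$$\Big\|\sum_{j\le j_0}g_j\Big\|_{\mathcal H}^2+\sum_{j_0<j\le j_1}\frac{\|g_j(2^{-j}\cdot)\|_{\mathcal H}^2}{2^{-2sj}t_j}\lesssim\sum_{j\le j_0}n_j+\sum_{j_0<j\le j_1}\frac{n_j}{t_j}\le N\mathcal R_+.$$

**Effective dimension.** Apply Claim 4 at level $j_0+1$. It splits the kernel matrix of the first component into two positive semidefinite parts. One has rank $\lesssim n_{j_0}$. The other has expected trace $\lesssim n_{j_0}$, because $t_{j_0+1}>1$. Together they contribute $\lesssim N\mathcal R_{j_0}$ to $\mathbb E\,D(K)$.

For $i\ge0$, two patches of one image are within distance $2^{i-j}$ with probability at most $L2^{i\beta}c_j$. Since $k_s$ decays exponentially, component $j$ contributes $\lesssim2^{-2sj}t_jc_j=\mathcal R_j$ to $\mathbb E\,k(x,x)$. Bounding these components by their traces gives $\mathbb E\,D(K)\lesssim N\mathcal R_+$.

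**Exceptional images.** The first component contributes at most $1$ to $k(x,x)$. Markov's inequality therefore gives $\Pr(k(x,x)>2)\lesssim\mathcal R_+$. On that event the clipped squared error is at most $4$. Clipping never increases the error, so part (i) follows. ∎

### D.2 A hard distribution of images

**Pixel values.** Give each pixel one of $E$ *types*, according to its position modulo the patch shape. Every patch contains each type exactly once. Call a patch *aligned* if its types are arranged as in the top-left patch. At least a fraction $1/E$ of the patches are aligned.

Assign to the types disjoint subintervals of $[0,1]$, with lengths and gaps $1/(2E)$. Put $\varrho=2^{-E/\beta}\le1/2$. A binary sequence encodes a point in such an interval: each digit selects the left or right end piece, of relative length $\varrho$. All resulting patches lie in a set satisfying (A1), since $2^{iE}=\varrho^{-i\beta}$.

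Fix a depth $\ell$ and put $r=\varrho^\ell$. Define

$$T(i)=\lfloor-E^{-1}\log_2c(\varrho^i)\rfloor.$$

By the conditions on $c$, we have $T(0)=0$, and $T$ increases in steps of $0$ or $1$. Call a digit position $i\le\ell$ *free* if $T(i)>T(i-1)$, and *frozen* otherwise. Choose a set $\mathcal A\subset\{1,\dots,\ell\}$ containing all the frozen positions.

**Drawing an image.** First, for each type $o$, draw the frozen digits uniformly. They are shared by all pixels of that type in this image. Independently, draw a uniformly random function $\sigma_o:\{0,1\}^{\mathcal A}\to\{\pm1\}$. Then complete each pixel independently:

1. Its free digits are uniform.
2. Digit $\ell+1$ encodes the sign that $\sigma_o$ gives to its digits in $\mathcal A$.
3. The next two digits are $0,1$, and all later digits are uniform.

We check (A2). Given the first stage, any prefix of length $i$ has probability at most $8\cdot2^{-T(i)}$. Distinct patches with the same arrangement of types share no pixel. They are therefore $\varrho^i$-close with probability $\lesssim2^{-ET(i)}\lesssim c(\varrho^i)$. Patches with different arrangements are at least $1/(2E)$ apart, and $\Pr(p=q)=1/P\le c$. So (A2) holds for $L$ large enough.

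**Test functions.** Consider the cubes of aligned patches obtained by fixing $\ell+1$ digits in every coordinate. In each cube, put a smooth bump that equals $1$ where the next two digits of every coordinate are $0,1$. This subcube lies in the interior, so the bumps can have disjoint supports. Multiply each bump by the product of the $E$ signs encoded in the digits at position $\ell+1$.

For $a\in(\{0,1\}^{\mathcal A})^E$, let $\phi_a$ be the sum of the signed bumps whose digits in $\mathcal A$ equal $a$. A small constant times $r^s\sum_a\theta_a\phi_a$ lies in $\mathcal C^s$ whenever $|\theta|_\infty\le1$. Moreover,

$$\mu_x(\phi_a)=\pi_a\prod_o\sigma_o(a_o),$$

where $\pi_a$ is the fraction of patches that are aligned and have digits $a$ in $\mathcal A$. The fractions are independent of the signs, so $\mathbb E\,\mu_x(\phi_a)\mu_x(\phi_{a'})=0$ for $a\ne a'$.

There are $m=2^{E|\mathcal A|}$ values of $a$, and $m_0=2^{E(\ell-T(\ell))}\asymp r^{-\beta}c(r)$ patterns of frozen digits. With probability $1/m_0$ the frozen digits agree with $a$. The conditional mean of $\pi_a$ is then at least $m_0/(Em)$. Hence $\mathbb E\,\pi_a^2\gtrsim m_0/m^2$, and Claim 2 gives minimax risk

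$$\gtrsim\min\{m/N,\ r^{2s}m_0/m\}.$$

By choosing $\mathcal A$, we can make $m$ any power of $2^E$ between $m_0$ and $r^{-\beta}$. Take the one closest in ratio to $\sqrt{Nr^{2s}m_0}$. The bound becomes $\gtrsim\mathcal R(r)$. Since $\mathcal R$ changes by a bounded factor between consecutive powers of $\varrho$, part (ii) follows. ∎

### D.3 Evaluating the rate

We have $\mathcal R(1)=1/N$ and $\mathcal R_j\le2^{-2sj}$. The sum therefore exceeds the supremum by a factor $\lesssim\log(2N)$.

For the power profile, $\mathcal R$ is the larger of the two functions obtained from $c=r^\alpha$ and $c=1/P$. Each is a minimum of three powers of $r$. Outside the critical cases no exponent is zero, so each decays geometrically away from its peak. The sum and the supremum then have the same order. The peaks are as follows.

| $c(r)$ | Case | Location of peak | Value |
|---|---|---|---|
| $r^\alpha$ | $2s<\beta-\alpha$ | $r^{2s+\beta-\alpha}=1/N$ | $N^{-2s/(2s+\beta-\alpha)}$ |
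| $r^\alpha$ | $2s>\beta-\alpha$ | $r^{2s+\alpha+\beta}=1/N$ | $N^{-(2s+\alpha)/(2s+\alpha+\beta)}$ |
| $1/P$ | $2s<\beta$ | $r^{2s+\beta}=1/(NP)$ | $(NP)^{-2s/(2s+\beta)}$ |
| $1/P$ | $2s>\beta$ | $r^{2s+\beta}=P/N$ | $P^{-\beta/(2s+\beta)}N^{-2s/(2s+\beta)}$ |

If $P>N$, the last peak lies outside $(0,1]$. Its value is then at most $1/N$, and is absorbed by the first term of (5). This proves (5). ∎
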